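# Restricting Both the Scope and the Range of Among Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunction of among constraints can be filtered by network flow when its scopes and ranges are suitably nested. We determine how much further one can go when the domain is unbounded. We fix the hypergraph $H$ of the scopes and prescribe, for each scope, whether its ranges are singletons, members of a common laminar family, or arbitrary. We define a width $w$ of $H$ and show that instances of size $N$ can be filtered in time $N^{O(w+1)}$. Our main result is a converse that holds for every single $H$: its instances can express every 3-CNF formula of length $w^{\Omega(1)}$. It follows, unconditionally, that some of them have no linear encoding of size below $2^{w^{\Omega(1)}}$. If 3-SAT needs circuits of size $2^{t^{\Omega(1)}}$ at all large lengths $t$, then a class can be filtered in quasi-polynomial time if and only if its width is polylogarithmic. Under the same assumption, this classifies every combination of a class of scope hypergraphs with a class of range hypergraphs closed under disjoint union.

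## 1 Introduction

Global constraints are useful largely because they come with dedicated filtering algorithms. Many of them are conjunctions of among constraints [1]. The constraint $\mathrm{Among}(S,R,\min,\max)$ requires that between $\min$ and $\max$ variables of its *scope* $S$ take a value in its *range* $R$. For example, the global cardinality constraint (GCC) consists of among constraints with a common scope and singleton ranges. Filtering an arbitrary conjunction is NP-hard [18], so one looks for restrictions that make it tractable.

Dalmau [6] showed that little is gained by restricting only the ranges or only the scopes. In the latter case the tractable classes are those of bounded tree-width. He then restricted both and gave a flow-based algorithm. It handles, in particular, one large scope with a laminar family of ranges, together with a laminar family of smaller scopes with singleton ranges.

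It was left open how much more can be done. The converse statements of [6, Theorems 1 and 2] say when one particular boolean encoding yields a network hypergraph, and do not exclude other encodings or other algorithms. The hardness theorem for scopes needs ranges with two elements and, as observed in [6, Appendix A], it fails for singletons.

The present paper shows that, over unbounded domains, the instances just described are essentially the only building blocks. We allow each scope to carry singleton ranges, ranges from a common laminar family, or arbitrary ranges. We define a width $w$ that measures how many variables must be removed to cut the scope hypergraph into such blocks. Dynamic programming over the flow algorithm then runs in time $N^{O(w+1)}$ (Theorem 1). Conversely, *every* hypergraph of width $w$ can express any 3-CNF formula of length $w^{\Omega(1)}$ (Theorem 2). This has three consequences.

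- Linear encodings of quasi-polynomial size exist exactly when the width is polylogarithmic. This is unconditional.
- Under a circuit lower bound for 3-SAT, the same condition characterizes filtering in quasi-polynomial time. This covers all conjunctions of GCCs.
- For classes closed under minors, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, polynomial time is characterized by bounded width. For general classes bounded width is not necessary.

The exponents in our upper and lower bounds agree only up to a polynomial. Our lower bounds say nothing about fixed domains.

The closest classifications are those of Grohe [12] and of Färnqvist and Jonsson [8], on which the scope theorem of [6] rests. They rely on arbitrary binary constraints, which are not available to us. Indeed, a single GCC has unbounded tree-width and is tractable, while two overlapping AllDiff constraints are already NP-hard [15]. Cooper and Živný [5] proved that laminar, and more generally cross-free, sets of assignments are tractable, and that overlapping sets cause hardness. Our forks are overlaps of this kind. Sufficient structural conditions for combinations of global constraints are given in [4, 21], and our algorithm is in the spirit of the combination of tree-width and backdoors in [11]. To the best of our knowledge, no matching lower bound was known for singleton or laminar ranges.

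The idea of planting a planar formula in a grid minor of a given graph comes from work on tree-width [2, 7]. Here a grid minor is not enough, since it may lie inside a tractable scope. The main work is to show that this is the only thing that can go wrong. That proof is in the Appendix.

## 2 Preliminaries

A *conjunction of among constraints*, or *instance*, is a tuple $I=(V,D,L,\mathcal C)$. It consists of a set $V$ of variables, a domain $D$, a list $L(v)\subseteq D$ for each variable, and a set $\mathcal C$ of among constraints. A *solution* is a map $s$ with $s(v)\in L(v)$ that satisfies all constraints. *Domain filtering* asks for the pairs $(v,d)$ such that no solution has $s(v)=d$. It decides satisfiability, and it reduces to $|V||D|$ satisfiability tests.

Let $P(I)$ be the convex hull of the 0/1 vectors $([s(v)=d])_{v,d}$ of the solutions. A *linear encoding* of $I$ is a system of linear inequalities, possibly in other variables, whose feasible set has $P(I)$ as an affine image. Its size is the number of inequalities. For example, a totally unimodular system with integer bounds is a linear encoding if its integer solutions map affinely onto the solutions of $I$.

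A family of sets is *laminar* if any two members are disjoint or nested. We use the flow algorithm in the following form.

**Fact 1** ([6, Sections 5 and 6.4]). *Suppose that the sets $S\times R$ of the constraints of $I$ form a laminar family. Then the canonical booleanization of $I$ has a network hypergraph. Hence $I$ can be solved in polynomial time and has a linear encoding of polynomial size.*

A *typed hypergraph* $H$ is a hypergraph in which every hyperedge has a type 1, 2 or 3. An instance is *on* $H$ if its variables are the nodes of $H$, its scopes are hyperedges of $H$, and:

- the ranges used with scopes of type 1 are singletons;
- the ranges used with scopes of types 1 and 2 together form a laminar family.

Scopes of type 3 may have any ranges. We write $\|H\|$ for the number of nodes and hyperedges of $H$, and $N$ for the size of an input $(H,I)$.

**Example 1.** If all hyperedges have type 1, the instances on $H$ are the conjunctions of GCCs with these scopes. If all have type 3, we get the scope restrictions studied in [6].

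## 3 Forks and width

Throughout, $G$ is the Gaifman graph of $H$, in which two nodes are adjacent if they share a hyperedge. A *block* of a graph is the node set of a maximal connected subgraph without a cut node. If $B$ is a block of $G-A$, then each component of $G-A-B$ has at most one neighbour in $B$.

Three distinct nodes $a,b,c$ form a *fork* with *centre* $c$ if there are hyperedges $S\supseteq\{a,c\}$ and $S'\supseteq\{b,c\}$ satisfying one of the following:

- (F1) $b\notin S$ and $a\notin S'$;
- (F2) $b\notin S$, and $S$ has type 2 or 3;
- (F3) $b\in S$, and $S$ has type 3.

Note that every induced path on three nodes of $G$ is a fork. The *trace* of a hyperedge $S$ on a set $B$ is $S\cap B$.

**Lemma 1.** *Let $B$ be a fork-free block of $G-A$ with $|B|\ge3$. Then the traces on $B$ form a laminar family. Traces of type 2 equal $B$ or have at most one node, and traces of type 3 have at most one node.*

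*Proof.* Two traces that intersect and are not nested give a fork by (F1). So the traces are laminar and, since $G[B]$ is connected, some hyperedge $S'$ contains $B$. Let $S$ have type 2 or 3 and contain two nodes of $B$. By (F2) it contains $B$. By (F3) it then has type 2. ∎

Let $X$ be a set of nodes. A *balanced pair* for $X$ is a pair $(A,B)$ such that:

- $B$ is empty or is a fork-free block of $G-A$;
- every component of $G-A-B$ contains at most $|X|/2$ nodes of $X$.

The *width* $w(H)$ is the least $k$ such that every $X$ has a balanced pair with $|A|\le k$. With $B=\emptyset$ this is the usual description of tree-width, up to a constant factor, by balanced separators. The difference is that one fork-free block is removed at no cost.

**Example 2.** Let $|V|=2m$ with $m\ge2$. The hypergraph whose only hyperedge is $V$ has width 0 if $V$ has type 1 or 2, and width at least $m$ if $V$ has type 3. Now let $V$ have type 2 and add $m$ disjoint pairs as hyperedges. The width is 0 if the pairs have type 1, and at least $m$ if they have type 2. For both lower bounds take $X=V$.

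## 4 A flow-based algorithm

**Theorem 1.** *Domain filtering for instances on $H$ can be done in time $N^{O(w(H)+1)}$. Every such instance has a linear encoding of size $N^{O(w(H)+1)}$.*

*Proof.* It suffices to decide satisfiability. We follow the standard separator recursion [19], for $k=0,1,\dots$ in turn, until all the balanced pairs it needs are found. This happens at the latest for $k=w(H)$.

A call receives a nonempty set $C$ whose set $X$ of outside neighbours has at most $2k+4$ nodes. Every scope that meets $C$ lies in $C\cup X$. The call returns the table of those assignments to $X$ that extend to $C$ so as to satisfy the constraints with these scopes. The first call has $C=V$.

Find a balanced pair $(A,B)$ for $X$ with $|A|\le k$ by exhaustive search. Pick $v\in C$ and put
$$A'=(A\cap C)\cup\{v\},\qquad B'=(B\cap C)\setminus A'.$$
If $|B|\le2$, move the nodes of $B'$ to $A'$. Make a recursive call for each component $C'$ of $G[C\setminus(A'\cup B')]$.

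Such a $C'$ lies in a component $Y$ of $G-A-B$. Each neighbour of $C'$ is $v$, or lies in $X\cap Y$, or lies in $A$, or is the only neighbour of $Y$ in $B$. So there are at most $1+(k+2)+k+1=2k+4$ neighbours, and at most one is in $B'$. Since each call has its own node $v$, there are at most $|V|$ calls.

Now enumerate the assignments $\sigma$ to $X$ and $\tau$ to $A'$ that respect the lists. The table of each $C'$ becomes either a test on $(\sigma,\tau)$ or a restriction of one list in $B'$. Every constraint that meets $C$ but no $C'$ becomes a constraint on $S\cap B'$ with shifted bounds. If $|S\cap B'|\le1$, this is again a test or a restriction of a list.

By Lemma 1, each remaining constraint is of one of two kinds. Either its scope is $B'$ and its range belongs to the common laminar family, or its range is a singleton and its scope belongs to a laminar family of subsets of $B'$. The corresponding sets $S\times R$ are laminar, so Fact 1 solves the residual instance. The total time is $N^{O(k+1)}$.

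For the encoding, consider the triples $(C,\sigma,\tau)$ whose residual instance is satisfiable, and let $Q_{C\sigma\tau}$ be the polytope of that instance. Introduce variables $\mu_{C\sigma\tau}\ge0$ and vectors $y_{C\sigma\tau}\in\mu_{C\sigma\tau}Q_{C\sigma\tau}$. By Fact 1 these conditions are linear and of polynomial size. Put $\lambda_{C\sigma}=\sum_\tau\mu_{C\sigma\tau}$ and require $\lambda_{V\emptyset}=1$.

For each recursive call $C'$ made by $C$, and each assignment $\sigma'$ to its neighbours, require that $\lambda_{C'\sigma'}$ equal a sum over the pairs $(\sigma,\tau)$ that agree with $\sigma'$. The summand is the coordinate $(b,\sigma'(b))$ of $y_{C\sigma\tau}$ if $C'$ has a neighbour $b\in B'$, and $\mu_{C\sigma\tau}$ otherwise.

Each variable lies in $A'\cup B'$ for exactly one call, so its indicators are sums of these coordinates. Every solution of $I$ gives a feasible 0/1 point. Conversely, a feasible point defines a random solution, generated from the first call downwards. Given $\sigma$, choose $\tau$ with probability $\mu_{C\sigma\tau}/\lambda_{C\sigma}$, and then a vertex of $Q_{C\sigma\tau}$ with mean $y_{C\sigma\tau}/\mu_{C\sigma\tau}$. By induction, $C$ receives $\sigma$ with probability $\lambda_{C\sigma}$. Hence the image of the point is the mean of this random solution, and it lies in $P(I)$. ∎

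## 5 A lower bound

An instance *expresses* a formula $\varphi(x_1,\dots,x_m)$ if there are pairs $(v_i,d_i)$ such that the vectors $([s(v_i)=d_i])_{i\le m}$, taken over all solutions $s$, are exactly the satisfying assignments of $\varphi$. The *length* of a formula is its number of literal occurrences. We assume that every variable occurs.

**Theorem 2.** *There is a constant $c$ with the following property. If $t\ge2$ and $w(H)\ge t^c$, then every 3-CNF formula of length at most $t$ is expressed by an instance on $H$ of size polynomial in $\|H\|$. This instance has lists of size at most three and ranges of size at most two.*

We go through an orientation problem in the style of constraint logic [13]. A *pattern* is a planar graph with three kinds of nodes:

- *splitters*, which have degree three and one designated *main* edge;
- *clauses*, which have degree one, two or three;
- *leaves*, which have degree one.

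Every edge must have a splitter as an end. An orientation is *legal* if every clause has an incoming edge and, at every splitter, either the main edge is the only incoming edge or it is the only outgoing edge.

**Lemma 2.** *For every 3-CNF formula $\varphi$ there is a pattern of polynomial size, with a splitter chosen for each variable, such that the following holds. Declare a variable true when the main edge of its splitter is incoming. Then the legal orientations yield exactly the satisfying assignments of $\varphi$.*

*Proof.* Lichtenstein's construction [16] gives a 3-CNF formula of polynomial length with a planar incidence graph, whose satisfying assignments restrict exactly to those of $\varphi$.

Replace each of its variables by a path that starts and ends in a leaf and has one splitter per occurrence, in the cyclic order of the drawing. Each splitter is entered through its main edge, and its third edge leads to the clause of the occurrence. Choose the first splitter for the variable. In a legal orientation, the third edges all point towards the clauses if the variable is true, and all point away if it is false.

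Subdivide the edge of each negative occurrence by a new splitter whose main edge goes to a new leaf. This reverses the direction seen by the clause. ∎

A *model* of a pattern in $H$ assigns a fork to each splitter and a node to each clause and leaf, with all these nodes distinct. The centre of a fork is the *terminal* of the main edge, and its other two nodes are the terminals of the other two edges. The node of a clause or leaf is the terminal of all its edges. The model also assigns to each edge a path of $G$ between its two terminals. The inner nodes of these paths are distinct and are not terminals.

**Lemma 3.** *If $H$ has a model of the pattern of $\varphi$, then an instance on $H$ as in Theorem 2 expresses $\varphi$.*

*Proof.* For each edge $uv$ of a path of the model, create a new value $e$ and put it in $L(u)$ and $L(v)$. Add $\mathrm{Among}(S,\{e\},1,1)$ for some hyperedge $S\supseteq\{u,v\}$. If $u$ or $v$ is a clause, use the bounds $0,1$ instead. Give the leaves, and all nodes outside the model, a value that lies in no range.

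For each fork $a,b,c$ with hyperedges $S,S'$, create new values. Put one of them, its *fork value*, in the list of each of the three nodes. Add two constraints with bounds $1,1$, as follows.

| Case | Fork values of $a,b,c$ | First scope and range | Second scope and range |
|---|---|---|---|
| (F1) | $d,\ d,\ d$ | $S,\ \{d\}$ | $S',\ \{d\}$ |
| (F2) | $d',\ d,\ d$ | $S,\ \{d,d'\}$ | $S',\ \{d\}$ |
| (F3) | $d',\ d'',\ d$ | $S,\ \{d,d'\}$ | $S,\ \{d,d''\}$ |

The result is an instance on $H$. Write $[u]=1$ if $u$ takes its fork value, and $[u]=0$ otherwise. In all three cases the two constraints say that
$$[a]+[c]=1\qquad\text{and}\qquad[b]+[c]=1. \tag{1}$$

Consider a path $u_0,\dots,u_m$ of the model in which $u_0$ belongs to a fork, and let $e_1,\dots,e_m$ be the values of its edges. The list of $u_0$ consists of $e_1$ and its fork value. The list of an inner node $u_i$ is $\{e_i,e_{i+1}\}$.

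- If $u_0$ takes $e_1$, then each inner node $u_i$ takes $e_{i+1}$, and $u_m$ cannot take $e_m$. Orient the pattern edge towards $u_0$.
- Otherwise each inner node $u_i$ takes $e_i$. Then $u_m$ must take $e_m$, or may take it if $u_m$ is a clause. Orient the pattern edge towards $u_m$.

Thus a pattern edge is outgoing at a fork node $u$ exactly when $[u]=1$, and (1) is the rule for splitters. A clause can take a value exactly when it has an incoming edge. So every solution gives a legal orientation, and every legal orientation arises in this way. A variable of $\varphi$ is true exactly when the centre of its fork takes the value of its path edge. ∎

The next lemma is the core of the paper. It is proved in the Appendix.

**Lemma 4.** *There is a polynomial $f$ such that every typed hypergraph of width greater than $f(h)$ has a model of every pattern with $h$ nodes.*

Theorem 2 follows from Lemmas 2, 3 and 4.

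## 6 Some applications

A class $\mathcal H$ of typed hypergraphs has *polylogarithmic width* if there is a constant $b$ such that $w(H)\le\log_2^b(\|H\|+4)$ for all $H\in\mathcal H$. *Quasi-polynomial* means at most $2^{(\log N)^{O(1)}}$.

### 6.1 Other encodings

The Sequence constraint acquires a network hypergraph only after a change of encoding [6, Section 6.3]. The next theorem limits every such change.

**Theorem 3.** *There is $\varepsilon>0$ such that every typed hypergraph $H$ of sufficiently large width has an instance, of size polynomial in $\|H\|$, whose linear encodings all have size at least $2^{w(H)^\varepsilon}$. Hence the instances on a class $\mathcal H$ have linear encodings of quasi-polynomial size if and only if $\mathcal H$ has polylogarithmic width.*

*Proof.* The formula $\bigwedge_{i,j\le m}(y_{ij}\leftrightarrow x_i\wedge x_j)$ has a 3-CNF of length $O(m^2)$. By Theorem 2, an instance $I$ on $H$ expresses it with $m=w(H)^{\Omega(1)}$. Then $P(I)$ projects onto the correlation polytope $\mathrm{conv}\{xx^T:x\in\{0,1\}^m\}$. Every polyhedron with this projection needs $2^{\Omega(m)}$ inequalities [9]. The last statement follows with Theorem 1. ∎

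### 6.2 Other algorithms

We use the following assumption.

> **(A)** There is $\gamma>0$ such that, for all sufficiently large $t$, 3-SAT on inputs of $t$ bits needs boolean circuits of size $2^{t^\gamma}$.

**Theorem 4.** *Assume (A), and let $\mathcal H$ be any class of typed hypergraphs. Domain filtering for instances on $\mathcal H$ can be done in quasi-polynomial time if and only if $\mathcal H$ has polylogarithmic width.*

*Proof.* One direction is Theorem 1. For the other, the Cook–Levin theorem gives a 3-CNF formula $\varphi_t$ of polynomial length with $t$ designated variables. Fixing them to a string leaves $\varphi_t$ satisfiable exactly when the string is a yes-instance of 3-SAT. In an instance expressing $\varphi_t$, these variables can be fixed by deleting values from lists.

Suppose that filtering takes time $2^{\log^aN}$ and that the width is not polylogarithmic. For every $b$ choose $H\in\mathcal H$ with $w=w(H)>\log_2^b(\|H\|+4)$. Note that $w>2^b$. By Theorem 2, an instance on $H$ expresses $\varphi_t$ for some $t\ge w^\delta$, where $\delta>0$ is an absolute constant and $b$ is large. Hard-wiring this instance into the algorithm gives circuits for 3-SAT on $t$ bits of size
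$$2^{O(\log^a\|H\|)}\le2^{O(t^{a/(b\delta)})}.$$
For large $b$ this contradicts (A). ∎

### 6.3 Independent restrictions on the scope and the range

As in [6], the scope hypergraph and the range hypergraph of an instance are formed by its scopes on $V$ and its ranges on $D$. Let $\mathcal R$ be a class of hypergraphs that is closed under disjoint union and in which some hyperedge is nonempty. We say that $\mathcal R$ has:

- type 1 if distinct hyperedges of a member are always disjoint;
- type 3 if some member is not laminar;
- type 2 otherwise.

**Corollary 1.** *Assume (A). Let $\mathcal R$ be as above, and let $\mathcal S$ be any class of hypergraphs. Give all hyperedges in $\mathcal S$ the type of $\mathcal R$. Instances with scope hypergraph in $\mathcal S$ and range hypergraph in $\mathcal R$ can be filtered in quasi-polynomial time if and only if this typed class has polylogarithmic width.*

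*Proof.* Theorem 1 applies directly, after merging the values of each range in the case of type 1.

For the converse, we move the instance of Lemma 3 into the class. Fix a member of $\mathcal R$ that has a nonempty hyperedge if the type is 1, two properly nested nonempty hyperedges if it is 2, and two intersecting non-nested hyperedges if it is 3. Take a disjoint copy of it for each path edge, one for each fork, and one for the value that was in no range.

In each copy, the required ranges are traces of hyperedges on at most three values. Only those values are put in lists, so the hyperedges can replace the ranges. Finally, add constraints with bounds $0,|S|$ for unused scopes and ranges. The proof of Theorem 4 now applies. ∎

So only the type of $\mathcal R$ matters. By Example 2, the three types give three different boundaries.

### 6.4 Polynomial time

For arbitrary ranges, polynomial time corresponds to bounded tree-width [6]. For singleton ranges, bounded width is not necessary, which is why Theorem 4 is stated for quasi-polynomial time.

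**Example 3.** Consider subdivided walls that have $t$ nodes of degree three and at least $2^t$ nodes in total. Regard their edges as hyperedges of type 1. Fork-free blocks have at most two nodes, so the width is unbounded. Yet filtering takes polynomial time.

To test satisfiability, first delete from $L(v)$ the values with upper bound 0 on an edge at $v$. Call a value *demanded* at $v$ if it has a positive lower bound on an edge at $v$. If there are more than six, the instance is unsatisfiable. Otherwise keep the demanded values and four others, or all others if there are fewer.

This preserves satisfiability, because a node that takes a discarded value can switch to a kept undemanded value not used by its neighbours. Now enumerate the at most $10^t\le|V|^4$ assignments to the nodes of degree three, and solve the remaining paths by dynamic programming.

The example relies on long subdivisions. A *minor* of a typed hypergraph is obtained by deleting nodes, deleting hyperedges and merging adjacent nodes. Hyperedges keep their types, and if two become equal we keep the larger type.

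**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\mathcal H$ be a class of typed hypergraphs closed under minors. Domain filtering for instances on $\mathcal H$ can be done in polynomial time if and only if $\mathcal H$ has bounded width.*

*Proof.* Bounded width suffices by Theorem 1. If the width is unbounded, then by Lemma 4 some member has a model of the pattern of $\varphi_t$. Delete the nodes outside the model and merge the inner nodes of each path into one. Keep only one hyperedge for each path edge and two for each fork.

The resulting member of $\mathcal H$ still has a model, and its size is polynomial in $t$. By Lemma 3, a polynomial filtering algorithm would give circuits of polynomial size for 3-SAT at every length. ∎

## Appendix: Proof of Lemma 4

### Results from graph theory

A graph is a minor of $G$ if its nodes can be assigned disjoint connected *branch sets* in $G$ so that adjacent nodes get adjacent sets. We use three known results.

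**Fact 2** ([20]). *A planar graph with $n$ nodes is a minor of an $r\times r$ grid with $r=O(n)$.*

**Fact 3.** *There is a polynomial $\theta$ with the following property. Let $X\subseteq V(G)$. Suppose that, whenever $|A|\le\theta(r)$, some component of $G-A$ contains more than half of $X$, and call it the major component. Then $G$ has an $r\times r$ grid minor such that, whenever $|A|<r$, every row whose branch sets avoid $A$ lies in the major component of $G-A$.*

This is the tangle form of the grid theorem, applied to the tangle defined by the major components [17]. It goes back to [20]. The polynomial bound follows from [3] by [14, Lemma 14.6].

**Fact 4** (Gallai [10]). *Let $T$ be a set of nodes of a graph. A $T$-path joins two distinct nodes of $T$ and has no inner node in $T$. Either there are $h$ disjoint $T$-paths, or some set of at most $2h-2$ nodes meets all $T$-paths.*

### Finding one fork

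From now on, paths may consist of a single node.

**Lemma 5.** *Let $T$ be a subtree of $G$ containing distinct nodes $p_1,p_2,p_3$ that are not pairwise adjacent in $G$. Then $G[V(T)]$ contains a fork and three disjoint paths from its nodes to $\{p_1,p_2,p_3\}$.*

*Proof.* We use induction on the size of $T$, and may assume that all its leaves are among the $p_i$. If $T$ has three nodes, they induce a path, which is a fork.

Otherwise $T$ is a path with at least four nodes or a subdivided claw. In both cases some leaf, say $p_1$, has a neighbour $q\notin\{p_2,p_3\}$ in $T$. If $q,p_2,p_3$ are not pairwise adjacent, apply the induction hypothesis to $T-p_1$ and extend the path ending in $q$ to $p_1$.

If they are pairwise adjacent, then $p_1$ is not adjacent to both $p_2$ and $p_3$. Say it is not adjacent to $p_2$. Then $p_1,q,p_2$ is an induced path, and the three required paths are $p_1$, $qp_3$ and $p_2$. ∎

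### Large cliques

**Lemma 6.** *Let $\Phi$ be a pattern with $h$ nodes, and let $K$ be a clique of $G$ with $|K|\ge9h$. Either $H$ has a model of $\Phi$, or there are a set $A$ with $|A|<5h$ and a fork-free block $B$ of $G-A$ containing $K\setminus A$.*

*Proof.* Say that $h$ disjoint forks are *linked* to a clique $K'$ if there are $3h$ disjoint paths from their nodes to $K'$, each meeting $K'$ only in its last node. If this happens and $|K'|\ge4h$, then $\Phi$ has a model. Indeed, use the forks for the splitters and unused nodes of $K'$ for the clauses and leaves, and complete the paths by edges of $K'$.

Let $C$ be the set of nodes with at least $3h$ neighbours in $K$. Note that $K\subseteq C$. Suppose that $C$ contains $h$ disjoint forks. Each of their nodes outside $K$ can be joined greedily to a neighbour in $K$ that is in none of the forks and has not been used, since fewer than $3h$ nodes are excluded. So the forks are linked to $K$, and we are done.

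Otherwise, let $A_1$ be the union of a maximal family of disjoint forks in $C$. Then $|A_1|<3h$, and $C'=C\setminus A_1$ is fork-free. Every node of $C'$ has a neighbour in the clique $K\setminus A_1$, so $C'$ is connected. It has no induced path on three nodes, so it is a clique. Also $|C'|\ge6h$.

Call a $C'$-path of $G-A_1$ an *ear* if it has an inner node. The inner nodes of an ear lie outside $C$. Apply Fact 4 to $G-A_1$ with the edges inside $C'$ removed.

Suppose first that there are $h$ disjoint ears, and let $u_i,q_i$ be the first two nodes of the $i$th. Since $q_i\notin C$, it has fewer than $3h$ neighbours in $K$. Choose distinct nodes $z_1,\dots,z_h$ in $K\setminus A_1$, on none of the ears, with $z_i$ not adjacent to $q_i$. This is possible because each choice excludes fewer than $3h+2h+3h+h=9h$ nodes.

As $C'$ is a clique, $z_i,u_i,q_i$ is an induced path, and hence a fork. The nodes $z_i$ and $u_i$ lie in $C'$, and the rest of the ear joins $q_i$ to $C'$. So these forks are linked to $C'$, and we are done.

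In the remaining case, a set $A_2$ of fewer than $2h$ nodes meets all ears. Put $A=A_1\cup A_2$ and $B=C'\setminus A_2$. Then $B$ is a fork-free clique containing $K\setminus A$, so it lies in a block of $G-A$. If that block were larger than $B$, it would contain an ear avoiding $A_2$. So $B$ is a block. ∎

### Proof of Lemma 4

Let $\Phi$ be a pattern with $h$ nodes, and put $\ell=9h^2$. We build a planar graph $\Pi$ by replacing each splitter by a *cell*. A cell consists of:

- $9\ell$ concentric cycles of length $\ell$, called *rings*;
- $\ell$ disjoint radial paths, called *spokes*, each containing one node of every ring;
- a *hub* adjacent to all nodes of the innermost ring.

The three edges of the splitter are attached, in their cyclic order, to three distinct nodes of the outermost ring, called *exits*.

**Claim.** *Given three nodes of the innermost ring, there are disjoint paths in the cell, avoiding the hub, from them to the three exits, with any prescribed one of the three nodes going to any prescribed exit.*

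*Proof.* Match the nodes to the exits as prescribed, preserving the cyclic order. Index the spokes by integers modulo $\ell$. Represent the starting spokes by $a_1<a_2<a_3<a_1+\ell$, and their targets by $b_1<b_2<b_3<b_1+\ell$ with $a_3\le b_1<a_3+\ell$. Then $0\le b_i-a_i<3\ell$.

Extend the three paths outwards. In each ring, let one unfinished path advance to the next spoke, provided that spoke is free. If an unfinished path is blocked, the path blocking it is also unfinished. Since $\ell>3$, not all three are blocked. So fewer than $9\ell$ steps bring all paths to their targets. ∎

By Fact 2, $\Pi$ is a minor of an $r\times r$ grid for some $r>5h$ that is bounded by a polynomial in $h$. Let $f(h)$ be a polynomial upper bound on $\max(5h,\theta(r))$, and suppose that $w(H)>f(h)$.

Then some set $X$ has no balanced pair with $|A|\le f(h)$. Taking $B=\emptyset$ shows that $X$ satisfies the hypothesis of Fact 3. Take the grid minor given there. Composing the two minors, we obtain branch sets for $\Pi$ in $G$.

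In each cell, and for each $i\le\ell$, choose a node $p_i$ in the branch set of the $i$th node of the innermost ring that has a neighbour in the branch set of the hub.

**Case 1: in no cell do $p_1,\dots,p_\ell$ form a clique.** In each cell choose three of them that are not pairwise adjacent. Together with the branch set of the hub they induce a connected graph. By Lemma 5, this graph contains a fork joined to the three chosen nodes by disjoint paths.

Use the Claim to continue these paths to the exits, sending the path from the centre of the fork to the exit of the main edge. Disjoint paths of $\Pi$ give disjoint paths of $G$ through the corresponding branch sets.

A clause or leaf has degree at most three. Its branch set therefore contains a node joined to the ends of its incident edges by paths that are otherwise disjoint. Taking this node as the terminal completes a model of $\Phi$.

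**Case 2: in some cell, $K=\{p_1,\dots,p_\ell\}$ is a clique.** Since $\ell\ge9h$, Lemma 6 applies. It gives either a model of $\Phi$, or a set $A$ with $|A|<5h$ and a fork-free block $B\supseteq K\setminus A$ of $G-A$. We show that the second outcome is impossible, because $(A,B)$ would be a balanced pair for $X$.

Let $Y$ be a component of $G-A-B$. Let $A^*$ consist of $A$ and the neighbour of $Y$ in $B$, if there is one. Then $|A^*|\le5h$, and $Y$ is a component of $G-A^*$.

As $\ell>5h$, the branch sets of some spoke of the cell avoid $A^*$. Let it be the $i$th spoke. It corresponds to a connected set of at least $9\ell>(5h)^2$ nodes of the grid. This set meets more than $5h$ rows or more than $5h$ columns, so it meets a row or a column whose branch sets avoid $A^*$. Since $r>5h$, every such column meets a row whose branch sets avoid $A^*$. By Fact 3, the spoke lies in the major component of $G-A^*$.

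In particular the major component contains $p_i$, which belongs to $B$ and so not to $Y$. Hence $Y$ is not the major component, and it contains less than half of $X$. This holds for every $Y$, contradicting the choice of $X$.

In both cases $H$ has a model of $\Phi$. ∎
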